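# A STEEP EXPONENTIAL KERNEL FUNCTION GIVING A BOUNDED NUMBER OF NEWTON STEPS PER LARGE UPDATE FROM A SUITABLE STARTING POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-update interior-point methods take a bounded number of Newton steps after each update of the barrier parameter. For large updates, Amini and Haseli obtained $O(\sqrt n\log n)$ steps with an exponential kernel function whose parameter $q$ has order $\log n$. We ask how this number depends on the starting point. Fix the update parameter $\theta$, let the threshold $\tau$ be a fixed multiple of $n$, and let $q\ge C\log n$ with $C$ sufficiently large. We prove that every linear optimization problem satisfying the interior-point condition has a starting point in the usual neighbourhood from which the same algorithm takes a bounded number of steps after every update. The step sizes do not depend on the problem. Two steps suffice when $\theta=1/2$ and $\tau=n$.

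For the variant that takes a single full step per update, with $\theta<3/4$, we find a sharp threshold as $n\to\infty$, namely $q\sim\log n/(2\sqrt{1-\theta}-1)$. Above it, every such problem has a trajectory with proximity $o(n)$. Below it, some problem has none. Our starting points depend on the problem and come from fixed-point theorems, so the worst-case bound from a prescribed starting point is not improved.

## 1. Introduction

We consider the linear optimization problem
$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$, together with its dual
$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.2}$$

In a kernel-based interior-point method, one univariate function determines both the search direction and the distance to the central path. Extending a function of Bai, El Ghami and Roos [4], Amini and Haseli [3] proposed
$$\psi(t)=\frac{t^2-1}{2}+\frac{e^{q(1/t-1)}-1}{q},\qquad q\ge1.\tag{1.3}$$
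For constant $q$, their small-update method takes $O(1)$ inner iterations per outer iteration. For $q=\Theta(\log n)$, their large-update method takes $O(\sqrt n\log n)$, which matches the bound of Peng, Roos and Terlaky [9]. These estimates hold from any point of the neighbourhood in which the algorithm works.

This suggests two questions. Does the neighbourhood always contain a point from which the large-update method behaves like the small-update method, with a bounded number of steps after *every* update? And does the scale $q\approx\log n$, which arises in [3] from minimizing an upper bound, mark a change in the behaviour of the search direction itself?

We answer the first question affirmatively for $q\ge C\log n$. We answer the second affirmatively, with an exact constant, for the method that takes one step of fixed size per update. Table 1 summarizes the results.

TABLE 1. Newton steps per update for the kernel function (1.3). The last row concerns the full-step variant, with $\theta<3/4$, fixed $\delta>0$ and large $n$.

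| Update | Parameter | Starting point | Steps | Reference |
|---|---|---|---|---|
| small | $q=O(1)$ | any in the neighbourhood | $O(1)$ | [3] |
| large | $q=\Theta(\log n)$ | any in the neighbourhood | $O(\sqrt n\log n)$ | [3] |
| large | $q\ge C\log n$ | suitably chosen | $O(1)$ | Theorem 4.1 |
| large | $q\ge\dfrac{(1+\delta)\log n}{2\sqrt{1-\theta}-1}$ | suitably chosen | $1$ | Theorem 5.1 |

Several earlier results are related. Classical full-step methods use updates of order $1/\sqrt n$ [10]. Ai and Zhang [1] reach $O(\sqrt n\log(n/\varepsilon))$ iterations in a wide neighbourhood. Todd and Ye [11] give examples on which long-step methods with the classical directions need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Large reductions per step are possible near the optimum [13], but the point at which this begins depends on the data.

Polygonal curves near the central path are studied by Allamigeon et al. [2]. The difficulty here is that each segment must follow the prescribed Newton direction. Recently Jiang, Kyng and Zöcklein [7] gave an algorithm with $O(\log(n/\varepsilon))$ large updates, each followed by the solution of a nonlinear equation by a randomized coordinate method. Their result is constructive, but it does not concern Newton steps. We know of no earlier dimension-free bound on the Newton steps per large update of a kernel-based method that holds for every problem and every update, even with a free choice of starting point.

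Our method is to run the algorithm backwards, as one does for expanding maps in dynamical systems. For a different dynamical study, of chaos in primal-dual affine scaling, see [5]. We also use a well-known consequence of orthogonality, identity (3.2) below; see [7, 12].

Section 2 describes the algorithm. Section 3 shows how a Newton step can be reversed. Section 4 proves the bound for the generic algorithm, and Section 5 determines the threshold for one step per update. Section 6 lists some open questions.

## 2. The generic primal-dual interior-point algorithm

Let $\mathcal F$ be the set of pairs $z=(x,s)>0$ that are feasible for (1.1) and (1.2). The vector $y$ is determined by $s$. Throughout we assume the interior-point condition $\mathcal F\neq\emptyset$. Operations on vectors are componentwise, $\mathbf e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm.

For $\mu>0$, the scaled vector of $z$ and its proximity are
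$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i).$$
We use the standard fact that for every positive vector $w$ there is exactly one $z\in\mathcal F$ with $xs=w$ [10]. By the implicit function theorem, this pair depends smoothly on $w$. Thus, for fixed $\mu$, the scaled vector is a smooth coordinate system on $\mathcal F$, and it ranges over all positive vectors.

Write
$$\psi'(t)=t\,(1-\phi(t)),\qquad \phi(t)=t^{-3}e^{q(1/t-1)}.$$
The function $\phi$ decreases strictly from $\infty$ to $0$, and $\phi(1)=1$. The function $t^2\phi(t)=t^{-1}e^{q(1/t-1)}$ is also decreasing. Since $\psi''\ge1$, we have
$$\Psi(v)\ge\tfrac12\|v-\mathbf e\|^2.\tag{2.1}$$

The search direction of [3, 4] is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \frac{\Delta x}{x}+\frac{\Delta s}{s}=\phi(v)-\mathbf e.\tag{2.2}$$
Figure 1 gives the algorithm. It is the algorithm of [3], except that the starting point is part of the input.

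```
Input: τ > 0, ε > 0, θ in (0,1), and a strictly feasible pair (x,s)
       with Ψ(v) ≤ τ for μ = 1
μ := 1
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                    (inner iteration)
        solve (2.2) and choose a step size α in (0,1)
        (x,y,s) := (x,y,s) + α(Δx,Δy,Δs)
    end
end
```
FIGURE 1. The generic algorithm.

We put $\sigma=\sqrt{1-\theta}$. An update of $\mu$ divides $v$ by $\sigma$.

## 3. Reversing a Newton step

Fix $\mu$. Let $z,z'\in\mathcal F$ have scaled vectors $v,v'$, and put
$$R=\frac{x'}{x}+\frac{s'}{s}.$$
We call $z$ an *$\alpha$-predecessor* of $z'$ if the step of size $\alpha$ from $z$ leads to $z'$.

**LEMMA 3.1.** *For all $z,z'\in\mathcal F$,*
$$R_i\ge 2v_i'/v_i,\tag{3.1}$$
$$\sum_i v_i^2R_i=\|v\|^2+\|v'\|^2.\tag{3.2}$$
*For $\alpha>0$, the pair $z$ is an $\alpha$-predecessor of $z'$ if and only if*
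$$R_i=2-\alpha+\alpha\phi(v_i)\quad\text{for all }i.\tag{3.3}$$
*In that case*
$$\|v'\|^2=(1-\alpha)\|v\|^2+\alpha\sum_i v_i^2\phi(v_i).\tag{3.4}$$

*Proof.* The arithmetic-geometric mean inequality gives (3.1). Expanding $(x'-x)^T(s'-s)=0$ gives (3.2). The vectors $(x'-x)/\alpha$ and $(s'-s)/\alpha$ satisfy the first two equations of (2.2), and the third is equivalent to (3.3). Substituting (3.3) in (3.2) gives (3.4). ∎

With $z'$ fixed, $R$ is a continuous function of $v$. We solve (3.3) in two ways. The first uses the steep part of the kernel function.

**LEMMA 3.2.** *Let $z'\in\mathcal F$, $0<\alpha\le1$ and $0<l<h$. Suppose that*
$$\frac{2\min_i v_i'}{h}\ge2-\alpha+\alpha\phi(h),\qquad \alpha l^2\phi(l)\ge nh^2+\|v'\|^2.$$
*Then $z'$ has an $\alpha$-predecessor with $v\in[l,h]^n$.*

*Proof.* Let $v\in[l,h]^n$. By (3.1) and the first assumption, $R_i\ge2-\alpha+\alpha\phi(h)$. By (3.2) and the second assumption,
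$$R_i\le (nh^2+\|v'\|^2)/l^2\le\alpha\phi(l).$$
Hence
$$T_i(v)=\phi^{-1}\!\left(\frac{R_i-2+\alpha}{\alpha}\right)$$
defines a continuous map of $[l,h]^n$ into itself. By Brouwer's theorem it has a fixed point, and a fixed point satisfies (3.3). ∎

The second way will be applied on the flat part of the barrier term. Its proof follows the existence proof for a market equilibrium, with (3.2) in the role of Walras' law.

**LEMMA 3.3.** *Let $z'\in\mathcal F$, $0<\alpha<1$ and $g>0$. Suppose that*
$$\frac{2\min_i v_i'}{g}>2-\alpha+\alpha\phi(g).$$
*Then $z'$ has an $\alpha$-predecessor with $v\ge g\mathbf e$.*

*Proof.* Put $E_i(v)=R_i-2+\alpha-\alpha\phi(v_i)$, and choose $M>\max\{g,\|v'\|/\sqrt{1-\alpha}\}$. The map that sends $v$ to the projection of $v+E(v)$ onto $[g,M]^n$ has a fixed point in this box. At that point,

- $E_i\le0$ if $v_i=g$;
- $E_i=0$ if $g<v_i<M$;
- $E_i\ge0$ if $v_i=M$.

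By (3.1) and the assumption, $v_i=g$ would imply $E_i>0$. So the first case does not occur, and $E\ge0$. Now (3.2) gives
$$0\le\sum_i v_i^2E_i\le\|v'\|^2-(1-\alpha)\|v\|^2.$$
Thus $\|v\|<M$, and the third case does not occur either. Therefore $E=0$, which is (3.3). ∎

The next estimate is needed only for uniqueness.

**LEMMA 3.4.** *If $z,\tilde z\in\mathcal F$ have scaled vectors in $[l,h]^n$ for the same $\mu$, then*
$$\big\|(\log x-\log\tilde x,\ \log s-\log\tilde s)\big\|\le\frac{2h}{l}\,\|\log v-\log\tilde v\|.$$

*Proof.* Move $\log v$ linearly to $\log\tilde v$ in unit time, and let $\xi=\dot x/x$ and $\zeta=\dot s/s$ along the resulting curve in $\mathcal F$. The sum $\xi+\zeta$ is twice the difference of the endpoints. Since $\dot x^T\dot s=0$, the current scaled vector $u$ satisfies $\sum_i u_i^2\xi_i\zeta_i=0$. Hence
$$l^2(\|\xi\|^2+\|\zeta\|^2)\le\|u\xi\|^2+\|u\zeta\|^2=\|u(\xi+\zeta)\|^2\le h^2\|\xi+\zeta\|^2.$$
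Integration gives the result. ∎

**Passing to an infinite run.** Suppose that arbitrarily long finite runs exist for one fixed sequence of barrier parameters and step sizes, and that all their scaled vectors lie in one compact set of positive vectors. A diagonal subsequence then converges, iterate by iterate, to points of $\mathcal F$. Equation (3.3) is preserved in the limit, so we obtain an infinite run. Non-strict inequalities between continuous functions of the iterates are preserved as well.

## 4. Iteration bounds of the algorithm

**THEOREM 4.1.** *Fix $\theta\in(0,1)$ and $\kappa>0$. There are an integer $p\ge2$ and constants $C,\gamma>0$, depending only on $\theta$ and $\kappa$, with the following property. Let $n\ge2$, $\tau=\kappa n$ and $q\ge C\log n$. Then there is a list of $p$ step sizes in $(0,1)$, depending only on $\theta$, $\kappa$ and $q$, such that every problem with $n$ variables and $\mathcal F\ne\emptyset$ has a starting point for which:*

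1. *$\Psi(v)<\tau$ at $\mu=1$;*
2. *every outer iteration in Figure 1 consists of exactly $p$ inner iterations, taken with these step sizes;*
3. *every inner iteration decreases $\Psi$ by at least $\gamma n$.*

*The same starting point serves for all $\varepsilon$. For $\varepsilon\le n$, the total number of inner iterations is at most*
$$p\left(1+\frac1\theta\log\frac n\varepsilon\right).$$
*If $2\kappa(2\sigma-1)>(1-\sigma)^2$, one can take $p=2$.*

*Proof.* Write $\rho(v)=\|v\|/\sqrt n$, $H=\sqrt{1+2\kappa}$ and $\chi(t)=(t+1/t)/2$. From (1.3),
$$-\frac1q\le\frac{\Psi(v)}n-\frac{\rho(v)^2-1}2\le0\qquad\text{if }v\ge\mathbf e.\tag{4.1}$$
In this proof, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in $n\ge2$, in $q\ge C\log n$, and in the problem and points considered.

**Step 1. Choice of constants.** We choose $B\in(1,H)$ and numbers
$$r_0=1,\qquad H<r_1<\dots<r_{p-1}=B/\sigma$$
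such that
$$\prod_{j=1}^{p-1}\chi(r_j/r_{j-1})<B.\tag{4.2}$$
This is possible because $\chi(H)<H$. Take $B$ and $r_1$ so close to $H$ that $\chi(r_1)<B$ and $r_1<B/\sigma$, and let $r_1,\dots,r_{p-1}$ be a geometric progression. With $L=\log(B/(\sigma r_1))$, the factors with $j\ge2$ have product $\cosh(L/(p-2))^{p-2}$. This tends to $1$ as $p\to\infty$.

For $p=2$ we have $r_1=B/\sigma$, and (4.2) reads $B^2(2\sigma-1)>\sigma^2$. Under the last assumption of the theorem, this inequality and $r_1>H$ both hold when $B$ is close to $H$.

For $1\le j\le p-1$, put
$$\beta_j=1-\frac{r_{j-1}^2}{r_j^2},\qquad g_j=\prod_{i=1}^j\Big(1-\frac{\beta_i}2\Big)^{-1},$$
and put $g_0=1$. Since $1-\beta_j/2=(r_{j-1}/r_j)\chi(r_j/r_{j-1})$, inequality (4.2) says that $\sigma g_{p-1}>1$. We can therefore fix $\zeta\in(0,1)$ so close to $1$ that the numbers $a_j=\zeta^{j+1}g_j$ satisfy
$$a_j>1\quad(1\le j\le p-1),\qquad \sigma a_{p-1}\ge1.\tag{4.3}$$

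Next choose $\omega>0$ with $\kappa<(B^2-1)/\omega<(r_1^2-1)/2$. Then choose $\eta,\gamma>0$ so small that, whenever $|\rho-B|\le\eta$, consecutive terms of
$$\frac{r_{p-1}^2-1}2>\dots>\frac{r_1^2-1}2>\frac{\rho^2-1}\omega>\kappa>\frac{\rho^2-1}2\tag{4.4}$$
differ by at least $2\gamma$.

Finally put $\beta_0=\omega/q$, which is less than $1$ for large $C$. The step sizes are $\beta_{p-1},\dots,\beta_1,\beta_0$, in this order. Define
$$\mathcal N(\mu)=\{z\in\mathcal F:\ v\ge\mathbf e,\ |\rho(v)-B|\le\eta\}.$$
This set is nonempty and compact. We show that every $z'\in\mathcal N(\mu)$ is the end of an outer iteration that begins in $\mathcal N(\mu/\sigma^2)$. In Steps 2 and 3, scaled vectors refer to $\mu$.

**Step 2. The last inner iteration.** Define $l<1$ by
$$\frac1l=1+\frac1q\log\frac{qn(1+H^2)}{\omega}.$$
Then $l=1-o(1)$. We apply Lemma 3.2 with $h=1$ and $\alpha=\beta_0$. Its first assumption holds because $v'\ge\mathbf e$. Its second holds because
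$$\beta_0l^2\phi(l)\ge n(1+H^2)\ge n+\|v'\|^2.$$
We obtain a $\beta_0$-predecessor $z^{[0]}$ of $z'$ whose scaled vector $u=v^{[0]}$ lies in $[l,1]^n$. In particular $\rho(u)=1+o(1)$, and (3.4) gives
$$\frac{\omega}{nq}\sum_i u_i^{-1}e^{q(1/u_i-1)}=\rho(v')^2-1+o(1).\tag{4.5}$$
As $u_i=1+o(1)$ uniformly in $i$, it follows from (1.3) that
$$\frac{\Psi(v^{[0]})}n=\frac{\rho(v')^2-1}{\omega}+o(1).\tag{4.6}$$

**Step 3. The earlier inner iterations.** For large $C$ we have $v^{[0]}\ge l\mathbf e\ge a_0\mathbf e$. Let $1\le j\le p-1$, and suppose that $z^{[j-1]}$ has been constructed with
$$v^{[j-1]}\ge a_{j-1}\mathbf e,\qquad \rho(v^{[j-1]})=r_{j-1}+o(1).$$
Since $a_j>1$, we have $\phi(a_j)=o(1)$. So, for large $C$,
$$\frac{2a_{j-1}}{a_j}=\frac{2-\beta_j}{\zeta}>2-\beta_j+\beta_j\phi(a_j).$$
Lemma 3.3 gives a $\beta_j$-predecessor $z^{[j]}$ of $z^{[j-1]}$ with $v^{[j]}\ge a_j\mathbf e$.

For $t\ge a_j$ we have $t^2\phi(t)\le e^{-q(1-1/a_j)}=o(1)$. Hence (3.4) yields $\rho(v^{[j]})=r_j+o(1)$, which continues the induction. By (4.1),
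$$\frac{\Psi(v^{[j]})}n=\frac{r_j^2-1}2+o(1).\tag{4.7}$$

**Step 4. One outer iteration.** Combine (4.1), (4.4), (4.6) and (4.7). For large $C$, consecutive terms of
$$\Psi(v^{[p-1]})>\dots>\Psi(v^{[1]})>\Psi(v^{[0]})>\tau>\Psi(v')\tag{4.8}$$
differ by at least $\gamma n$. The inner loop started at $z^{[p-1]}$ therefore takes exactly the $p$ prescribed steps and stops at $z'$.

Before the update of $\mu$, the scaled vector of $z^{[p-1]}$ is $\sigma v^{[p-1]}$. By (4.3) it is at least $\mathbf e$, and its $\rho$-value is $B+o(1)$. Thus $z^{[p-1]}\in\mathcal N(\mu/\sigma^2)$ for large $C$.

**Step 5. The whole run.** Start from any point of $\mathcal N(\sigma^{2K})$ and apply this construction $K$ times. The result is a run of $K$ outer iterations that begins in $\mathcal N(1)$. Its scaled vectors lie in a compact set of positive vectors that does not depend on $K$. We may therefore pass to an infinite run, and the margins in (4.8) survive.

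By (4.1) and (4.4), the first point has $\Psi<\tau$. Since $(1-\theta)^k\le e^{-\theta k}$, the number of outer iterations is at most $1+\theta^{-1}\log(n/\varepsilon)$. ∎

All tests on $\Psi$ in this run hold strictly. For a given $\varepsilon$, the conclusions on the iteration count therefore hold on a nonempty open subset of $\mathcal F$.

**EXAMPLE 4.2.** Let $\theta=1/2$ and $\tau=n$. For large $n$, the conclusions of Theorem 4.1 hold for every $q\ge5\log n$, with the two step sizes $24/29$ and $1/q$.

To check this, take $B^2=2.9$, $r_1^2=5.8$, $\omega=1$ and small $\eta$, and let $o(1)$ now refer to $n\to\infty$. In Step 2 we only know that $1/l\le1.2+o(1)$. However, (3.4) gives $n^{-1}\sum_i e^{q(1/u_i-1)}\le3q$. By Jensen's inequality the mean of $1/u_i-1$ is at most $q^{-1}\log(3q)$, so $\rho(u)=1+o(1)$ still holds.

Then (4.5) places $\Psi(u)/n$ between $l(\rho(v')^2-1)-o(1)$ and $\rho(v')^2-1+o(1)$. This range stays a fixed distance inside the required interval $(1,2.4)$. Step 3 applies with $a_1=\sqrt2=1/\sigma$, because $\sqrt2/1.2>34/29=2-\beta_1$. The rest of the proof is unchanged.

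## 5. One step per update and the threshold for $q$

We now drop the test on $\Psi$ and alternate one Newton step with one update, as in the classical full-step method [10]. Fix $\alpha\in(0,1]$ and put $\mu_k=(1-\theta)^k$. A *trajectory* is a finite or infinite sequence $z^{(0)},z^{(1)},\dots$ in $\mathcal F$ in which $z^{(k)}$ is an $\alpha$-predecessor of $z^{(k+1)}$ for the parameter $\mu_k$. We write $v^{(k)}$ for the scaled vector of $z^{(k)}$ with respect to $\mu_k$, and we put
$$\lambda=\frac{2\sqrt{1-\theta}}{2-\alpha}<2.$$

**THEOREM 5.1.** *Fix $\theta\in(0,1)$, $\alpha\in(0,1]$ and $\delta>0$. There are positive constants $n_0,D,\gamma,\kappa_0$, depending only on these numbers, such that the following holds for $n\ge n_0$ and $q\ge1$.*

*(a) Suppose that $(\lambda-1-\delta)q\ge\log n$, and put*
$$l=\Big(1+\frac{\log n+D}{q}\Big)^{-1},\qquad h=1+\frac Dq.$$
*Then every problem with $n$ variables and $\mathcal F\neq\emptyset$ has exactly one infinite trajectory with $v^{(k)}\in[l,h]^n$ for all $k$. It satisfies $\Psi(v^{(k)})=O(n/q)$, uniformly in $k$ and in the problem. Any trajectory $\tilde z^{(0)},\dots,\tilde z^{(K)}$ with scaled vectors in $[l,h]^n$ satisfies*
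$$\|\log\tilde v^{(0)}-\log v^{(0)}\|\le\sqrt n\,(\gamma q)^{-K}.\tag{5.1}$$

*(b) Suppose that $(\lambda-1+\delta)q\le\log n$. Then there is a problem with $n$ variables, $m=2$ and $\mathcal F\ne\emptyset$ that has no trajectory $z^{(0)},z^{(1)},z^{(2)}$ with $\Psi(v^{(k)})\le\kappa_0n$ for $k=0,1,2$.*

For $\lambda>1$, the threshold is thus $q\sim\log n/(\lambda-1)$. For $\lambda<1$, part (b) with $\delta=1-\lambda$ applies to every $q$. In the case of full steps, the threshold is $\log n/(2\sqrt{1-\theta}-1)$ when $\theta<3/4$, and no value of $q$ suffices when $\theta>3/4$.

*Proof of (a).* Let $D=\max\{2\log(4/\delta),\log(8/\alpha)\}$. The hypothesis gives $q\ge\log n$ and $1/l\le\lambda-\delta+D/q$. For large $n$ we therefore have
$$h\le h/l\le\lambda-\delta/2<2.$$

**Step 1. Existence.** Suppose that $v^{(k+1)}\in[l,h]^n$. With respect to $\mu_k$, the scaled vector of $z^{(k+1)}$ is $v'=\sigma v^{(k+1)}$. Since $\phi(h)\le e^{-D/2}\le\delta/4$,
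$$\frac{2\min_i v_i'}h\ge(2-\alpha)\frac{\lambda l}{h}\ge(2-\alpha)\Big(1+\frac\delta4\Big)\ge2-\alpha+\alpha\phi(h).$$
Moreover,
$$\alpha l^2\phi(l)\ge\alpha ne^D\ge8n\ge nh^2+\|v'\|^2.$$
Lemma 3.2 gives a predecessor with $v^{(k)}\in[l,h]^n$. So there are arbitrarily long trajectories in this box, and hence an infinite one.

On this trajectory, (3.4) gives $\sum_i v_i^2\phi(v_i)\le4n/\alpha$. Consequently
$$\Psi(v)\le\frac{n(h^2-1)}2+\frac hq\sum_i v_i^2\phi(v_i)\le\Big(\frac{3D}2+\frac8\alpha\Big)\frac nq.$$

**Step 2. Uniqueness.** Take two trajectories in the box, and put $d_k=\|\log v^{(k)}-\log\tilde v^{(k)}\|$. Let $R$ and $\tilde R$ belong to their steps from $k$ to $k+1$. The logarithm of a sum of two positive numbers changes by at most the larger of the changes in their logarithms. So Lemma 3.4, with $h/l\le2$, gives
$$\|\log R-\log\tilde R\|\le4(d_k+d_{k+1}).$$

On the other hand, $\log R_i=F(v_i^{(k)})$, where $F(t)=\log(2-\alpha+\alpha\phi(t))$. For $t\le h$,
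$$-tF'(t)=\Big(3+\frac qt\Big)\frac{\alpha\phi(t)}{2-\alpha+\alpha\phi(t)}\ge\frac q2\cdot\frac{\alpha\phi(h)}2\ge\frac{\alpha e^{-D}q}{32}.$$
With $\gamma=\alpha e^{-D}/256$, this yields $8\gamma qd_k\le4(d_k+d_{k+1})$.

For large $n$ we have $\gamma q\ge2$, and then $d_{k+1}\ge\gamma qd_k$. Since $d_K\le\sqrt n\log2$, we obtain (5.1). Letting $K\to\infty$ proves uniqueness. ∎

*Proof of (b).* We construct a problem in which one variable must become of order $n$ in the second step. We then show that the first step prevents the barrier term from being large enough for this. The device of repeating a constraint to steer the central path is taken from Deza, Nematollahi and Terlaky [6].

**Step 1. The problem.** Put $a_j=\sigma^{2j-1}$ for $j=0,1,2,3$. Choose $\sigma<t_2<t_1<t_0<1/\sigma$ such that the numbers
$$S_1=(a_2-a_3)(t_1-t_2),\qquad S_0=S_1+(a_1-a_3)(t_0-t_1)$$
satisfy $S_1/S_0=1-\alpha/2$. This only fixes the ratio of $t_0-t_1$ to $t_1-t_2$.

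Let $\ell_j$ be affine functions with slopes $a_j$, such that $\ell_k$ and $\ell_{k+1}$ meet at $t_k$ for $k=0,1,2$. Put $f=\max_j\ell_j$ and $N=n-4$. The dual problem is
$$\max\{-Ny_2:\ y_2\ge\ell_j(y_1)\ (j=0,\dots,3),\quad y_1\ge0\ (N\text{ copies})\}.$$
We number the four lines $0,\dots,3$ and the copies $4,\dots,n-1$. The primal constraints are
$$\sum_{j\le3}x_j=N,\qquad \sum_{j\le3}a_jx_j=\sum_{i\ge4}x_i.$$
Both problems have strictly feasible points, and $A$ has rank $2$.

**Step 2. Location of the iterates.** Let $z\in\mathcal F$ satisfy $\Psi(v)\le\kappa_0n$ with respect to $\mu_k$, where $k\in\{0,1,2\}$. Put $\xi_j=x_j/N$ for $j\le3$, so that $\xi$ is a probability vector. By (2.1),
$$\sum_{j\le3}v_j^2\le8+4\kappa_0n,\tag{5.2}$$
and the mean of $v_i^2$ over $i\ge4$ is $1+O(\sqrt{\kappa_0})$ for $\kappa_0\le1$. Hence
$$y_1\sum_{j\le3}a_j\xi_j=\mu_k+O(\sqrt{\kappa_0}),\qquad \sum_{j\le3}\xi_js_j=O(\kappa_0+1/n).\tag{5.3}$$
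These estimates do not depend on $q$. They keep $(y,\xi)$ bounded, because the slopes are positive and $0\le y_2-f(y_1)\le\sum_j\xi_js_j$.

If the error terms in (5.3) vanish, then $y_2=f(y_1)$, the vector $\xi$ is supported on the active lines, and $\mu_k/y_1\in\partial f(y_1)$. The function $\mu_k/t$ decreases strictly, and $a_{k+1}<\mu_k/t_k<a_k$. So the only solution has $y_1=t_k$, with $\xi$ uniquely determined and $\xi_k,\xi_{k+1}>0$.

At this solution, $s_3=S_0$ for $k=0$ and $s_3=S_1$ for $k=1$. For $k=2$, the value of $\xi_3$ is a positive constant $\xi^*$. By compactness, $(y,\xi)$ is as close to this solution as we wish when $\kappa_0$ is small and $n$ is large.

Suppose now that a trajectory as in (b) exists. Put
$$\lambda'=\lambda+\frac\delta2,\qquad r=\frac{s_3^{(1)}}{s_3^{(0)}},\qquad \bar r=2-\alpha-r.$$
Both $r$ and $\bar r$ are close to $1-\alpha/2=\sigma/\lambda$. For small $\kappa_0$ and large $n$ we may thus assume that
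$$r,\bar r\in[\tfrac14,2],\qquad r\bar r\ge\Big(\frac{\sigma}{\lambda'}\Big)^2,\qquad s_3^{(1)}\ge\frac{S_1}2,\qquad x_3^{(2)}\ge\frac{\xi^*N}2.\tag{5.4}$$

**Step 3. The first step.** Write $u_k=v_3^{(k)}$. By (3.3), $x_3^{(1)}/x_3^{(0)}=\bar r+\alpha\phi(u_0)$. Therefore
$$\sigma^2u_1^2=rG(u_0),\qquad G(t)=t^2\big(\bar r+\alpha\phi(t)\big).$$
For $t\ge1$ we have $G(t)\ge\bar r$. For $t\le1$ we have $t^2\phi(t)\ge1+q(1-t)$ and $\bar rt^2\ge\bar r-4(1-t)$. It follows that $G\ge\bar r$ everywhere if $q\ge4/\alpha$, and that $G\ge\min\{\bar r,\alpha\}$ for every $q$.

If $q\ge4/\alpha$, then (5.4) gives $u_1\ge1/\lambda'$. Thus
$$u_1^2\phi(u_1)\le\lambda'e^{q(\lambda'-1)}\le\lambda'n^{\nu}.$$
Here $\nu=0$ if $\lambda'\le1$. Otherwise the hypothesis on $q$ allows us to take
$$\nu=\frac{\lambda-1+\delta/2}{\lambda-1+\delta}<1.$$
If $q<4/\alpha$, then $u_1$ is bounded below by a positive constant, so $u_1^2\phi(u_1)=O(1)$. In both cases,
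$$u_1^2\phi(u_1)=O(n^\nu),\qquad\nu<1.\tag{5.5}$$

**Step 4. The second step.** By (3.3), $x_3^{(2)}\le x_3^{(1)}(2+\phi(u_1))$. Also $x_3^{(1)}=\mu_1u_1^2/s_3^{(1)}\le2u_1^2/S_1$. Using (5.2) and (5.5), we obtain
$$x_3^{(2)}\le\frac2{S_1}\big(16+8\kappa_0n+O(n^\nu)\big).$$
For $\kappa_0<\xi^*S_1/32$ and large $n$, this contradicts the last inequality in (5.4). ∎

## 6. Concluding remarks

For the kernel function (1.3) with $q\ge C\log n$, every problem satisfying the interior-point condition admits a run of the large-update algorithm with $O(\log(n/\varepsilon))$ descent steps. Consequently, a lower bound on the steps per update that grows with $n$ must restrict the starting point or the step sizes. For the one-step variant, the scale $q\approx\log n$ of [3] is an actual threshold.

These results do not give a faster algorithm. Our construction works backwards from points near the optimum. Moreover, (5.1) shows that a one-step run stays in the box for $K$ updates only if its starting point is accurate to about $K\log q$ digits.

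Three questions remain open. We have not shown that $q=\Omega(\log n)$ is necessary in Theorem 4.1, where several step sizes are available. We do not know whether $p=1$ is possible in that theorem for some $\theta$ and $\kappa$. Finally, Theorem 5.1(b) is proved only for a small constant $\kappa_0$, and the threshold for $q$ may be lower in wider neighbourhoods.
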